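# Homothetic quasimonotonicity for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce homothetic quasimonotonicity, which asks a bifunction to be quasimonotone only on one small homothetic copy of the feasible set at each point, and we prove that it can replace quasimonotonicity in the existence theorem of Aussel, Cotrina and Iusem. The feasible set is a nonempty compact convex subset of a Hausdorff topological vector space. As in that theorem, the bifunction vanishes on the diagonal, is upper sign-continuous, and is lower semicontinuous and semistrictly quasiconvex in its second argument. In particular, under these assumptions on the bifunction, quasimonotonicity in a norm neighborhood of each point suffices on weakly compact convex subsets of Banach spaces.

## 1 Introduction

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $X$, and let $f:K\times K\to\mathbb R$ be a bifunction. The associated equilibrium problem (EP) is:

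$$\text{find } x\in K \text{ such that } f(x,y)\ge 0\quad\forall y\in K.$$

Under generalized monotonicity, solutions of EP are usually obtained from global or local solutions of the convex feasibility problem (CFP):

$$\text{find } x\in K \text{ such that } f(y,x)\le 0\quad\forall y\in K.$$

When $f$ comes from a set-valued operator, these problems correspond to the Stampacchia and Minty variational inequalities. Aussel and Hadjisavvas [2] solved quasimonotone variational inequalities through local Minty solutions, and Bianchi and Pini [4] carried the method over to bifunctions. Aussel, Cotrina and Iusem proved in [1, Proposition 5.1] that EP is solvable on a compact convex subset of a Banach space if $f$ is quasimonotone, is E-upper sign-continuous, vanishes on the diagonal, and is semistrictly quasiconvex and lower semicontinuous in its second argument.

Several related results are available. Farajzadeh and Zafarani [10] work in topological vector spaces. Castellani and Giuli [6] use a local form of the upper sign condition and treat relaxed quasimonotone bifunctions. Cotrina and García [7] place the assumptions on regularizations of $f$. In [3, 8], generalized monotonicity is replaced by conditions on all finite subsets of $K$. In each case, the monotonicity assumption or its substitute concerns arbitrary points of $K$, however far apart. Conditions under which local monotonicity properties of operators become global are studied in [11, 12, 13]. For quasimonotonicity, the local property is strictly weaker than the global one, already on the real line.

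In this work we show that the global assumption is unnecessary. The theorem of [1] remains true if, for each $a\in K$, there is some $\rho\in\,]0,1]$, depending arbitrarily on $a$, such that $f$ is quasimonotone on

$$a+\rho(K-a).$$

Closedness and convexity of the sublevel sets, and the upper sign condition, are also needed only on these copies of $K$. The only global assumption on $f$ that remains is that $f(x,y)<0$ implies $f(x,\cdot)<0$ on $]x,y[$ (Theorem 5.1).

In infinite dimension these copies need not be neighborhoods, so compactness does not provide a finite cover by them. On the Hilbert cube we give a bifunction that satisfies our assumptions, violates quasimonotonicity on a dense open set of pairs, and has no local solution of CFP in the usual sense (Example 5.1). Two further examples mark the limits of the result. Quasimonotonicity for nearby points of each line is not enough, even in the plane, and Ky Fan's minimax inequality [9] cannot be localized in the same way.

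## 2 Preliminaries

For $x,y\in K$ we write $x_t=(1-t)x+ty$. The bifunction $f$ is called

- *quasimonotone* on $U\subseteq K$ if, for all $x,y\in U$,
$$f(x,y)>0\ \Rightarrow\ f(y,x)\le 0;$$

- *locally quasimonotone* on $K$ if it is quasimonotone on some relative neighborhood of each point of $K$;

- *E-upper sign-continuous* on $K$ (see [1], and also [6]) if, for all $x,y\in K$,
$$\big(f(x_t,x)\le 0\ \ \forall t\in\,]0,1[\,\big)\ \Rightarrow\ f(x,y)\ge 0.\tag{1}$$

A function $h:K\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if, in addition, $h(x)<h(y)$ implies $h<h(y)$ on $[x,y[$. Such a function satisfies

$$h(x)<0,\ \ h(y)\le 0\ \Rightarrow\ h<0\ \text{ on } ]x,y[.\tag{2}$$

We shall refer to the following assumptions, of which the first two are those of [1]:

- $P_1^*$: $f(x,x)=0$ for all $x\in K$;
- $P_2^*$: $f(x,\cdot)$ is semistrictly quasiconvex and lower semicontinuous for all $x\in K$;
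- $P_3^*$: if $x,y\in K$ and $f(x,y)<0$, then $f(x,x_t)<0$ for all $t\in\,]0,1[$.

By (2), $P_1^*$ and $P_2^*$ imply $P_3^*$. None of the three is assumed unless stated.

For $x\in K$ and $\delta\in[0,1]$, put

$$K_\delta(x)=(1-\delta)x+\delta K.$$

This set consists of the convex combinations of points of $K$ in which $x$ has weight at least $1-\delta$. Hence it increases with $\delta$, and

$$w\in K_\delta(x),\ \ \delta+\varepsilon\le 1\ \Rightarrow\ K_\varepsilon(w)\subseteq K_{\delta+\varepsilon}(x).\tag{3}$$

If $K$ is bounded, in particular if it is compact, every neighborhood of $x$ contains $K_\delta(x)$ for small $\delta>0$.

We use the Fan–Browder fixed point theorem [5] in the following form. It follows by applying the usual statement to the map $x\mapsto co(M(x))$.

**Lemma 2.1.** *Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $M:C\to 2^C$ have nonempty values, and suppose that $\{x\in C: y\in M(x)\}$ is open in $C$ for each $y\in C$. Then $x\in co(M(x))$ for some $x\in C$.*

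## 3 Homothetic quasimonotonicity for bifunctions

**Definition 3.1.** *The bifunction $f$ is homothetically quasimonotone on $K$, or H-quasimonotone, if for each $a\in K$ there exists $\rho\in\,]0,1]$ such that $f$ is quasimonotone on $K_\rho(a)$.*

Quasimonotonicity is the case $\rho=1$. The next statement compares the new notion with local quasimonotonicity.

**Proposition 3.1.** *Let $\tau$ be any vector topology on $X$ for which $K$ is bounded. If $f$ is locally quasimonotone on $K$ with respect to $\tau$, then $f$ is H-quasimonotone on $K$.*

Proof: Every $\tau$-neighborhood of $a$ contains $a+\rho(K-a)$ for small $\rho>0$. □

The converse is false, by Example 5.1. The following example shows that, for the purpose of existence, the sets $K_\rho(a)$ cannot be replaced by short segments.

**Example 3.1.** Let $K$ be the closed unit disc of $\mathbb R^2$ and let $J(x_1,x_2)=(-x_2,x_1)$. For $x\ne0$ write $y=\alpha x+\beta Jx$, that is, $\alpha=\langle x,y\rangle/\|x\|^2$ and $\beta=\langle Jx,y\rangle/\|x\|^2$. Define

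$$f(x,y)=\begin{cases}-y_2&\text{if } x=0,\\ -\beta&\text{if } x\neq0,\ x_2\le 0,\\ \arctan\big(1-\alpha-\sqrt\beta\,\big)&\text{if } x_2>0,\ \beta\ge0,\\ 2-\beta&\text{if } x_2>0,\ \beta<0.\end{cases}$$

Assumption $P_1^*$ holds, and $f(x,\cdot)$ is linear when $x_2\le0$. When $x_2>0$, the restriction of $f(x,\cdot)$ to $\{\beta\ge0\}$ is the arctangent of a continuous convex function and stays below $2$, while $2-\beta>2$ on $\{\beta<0\}$. So the sublevel sets are closed and convex. If $f(x,y)<f(x,y')$, then either both points lie in $\{\beta\ge0\}$ or $\beta(y')<\min\{0,\beta(y)\}$. In both cases $f(x,\cdot)<f(x,y')$ on $[y,y'[$. Thus $P_2^*$ holds.

Suppose that $f(x,y)<0$, and let $t\in\,]0,1[$. If $\langle Jx,y\rangle>0$, then $\langle Jx_t,x\rangle<0$ and $f(x_t,x)>0$. Otherwise $y_2>0$ and $x\in[0,y[$, which again gives $f(x_t,x)>0$. Hence $f$ is E-upper sign-continuous.

On a line through the origin, $f(x,y)>0$ implies $y_2<x_2$, so $f$ is quasimonotone there. On a line at distance $d>0$ from the origin, name two distinct points $x,y\in K$ so that $\beta>0$. Then $\beta\ge d\|y-x\|$ and $|1-\alpha|\le\|y-x\|/d$, whence $f(x,y)<0$ if $\|y-x\|<d^3$. Therefore, on each line, $f$ is quasimonotone on all sufficiently short segments.

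Nevertheless EP has no solution, because $f(0,(0,1))<0$ and $f(x,(x+Jx)/2)<0$ for $x\ne0$.

Ky Fan's theorem [9] solves EP on a compact convex set when $P_1^*$ holds, $f(x,\cdot)$ is quasiconvex and $f(\cdot,y)$ is upper semicontinuous. Its continuity assumption cannot be restricted to the sets $K_\rho(a)$.

**Example 3.2.** Let $K$ be the closed unit ball of $\ell^2$ with the weak topology, $(e_k)$ the canonical basis, and $S$ the right shift. Put $\ell_n(x)=n^{-1/2}(x_1+\dots+x_n)$. These functionals have norm one and tend to zero pointwise. Take a continuous $\psi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1/5]$ and to $0$ on $[2/5,+\infty[$. Define

$$\varphi(x)=\inf_n\psi(\ell_n(x)),\qquad f(x,y)=\langle x-Sx-\varphi(x)e_1,\ y-x\rangle .$$

The points of $K_{1/20}(a)$ lie within distance $1/10$ of $a$. On this set, therefore, $\psi\circ\ell_n\equiv1$ for all large $n$, and $\varphi$ is weakly continuous. The quadratic form $\langle x-Sx,x\rangle$ is continuous and nonnegative, hence weakly lower semicontinuous. Consequently $f(\cdot,y)$ is weakly upper semicontinuous on $K_{1/20}(a)$, for all $a,y\in K$.

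Suppose that $x$ solves EP. Then $x-Sx-\varphi(x)e_1=-\mu x$ for some $\mu\ge0$, with $\mu=0$ if $\|x\|<1$. Thus $x_k=\varphi(x)q^k$, where $q=1/(1+\mu)$. Since $\varphi(0)=1$, we must have $\varphi(x)>0$. This forces $q<1$, $\|x\|=1$ and $x_k=\sqrt{1-q^2}\,q^{k-1}$. Choosing $n$ with $1\le n(1-q)\le2$, we obtain

$$\ell_n(x)=\frac{\sqrt{1+q}\,(1-q^n)}{\sqrt{n(1-q)}}\ge\frac{1-e^{-1}}{\sqrt2}>\frac25 .$$

Hence $\varphi(x)=0$, a contradiction.

We denote the solution set of EP by $EP(f,K)$. The local version of CFP that matches Definition 3.1 has the solution set

$$CFP_H(f,K)=\{z\in K:\ \exists\,\eta\in\,]0,1]\ \text{ such that } f(w,z)\le0\ \ \forall w\in K_\eta(z)\}.$$

The link between the two sets is obtained as for ordinary local solutions in [1, 6].

**Lemma 3.1.** *Let $z\in CFP_H(f,K)$. Suppose that, for some $\rho\in\,]0,1]$, implication (1) holds for $x=z$ and all $y\in K_\rho(z)$.*

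*i) There exists $\eta\in\,]0,1[$ such that $f(y,z)\le0\le f(z,y)$ for all $y\in K_\eta(z)$.*

*ii) If $P_3^*$ holds, then $z\in EP(f,K)$.*

Proof: *i)* Take $\eta\in\,]0,\rho[$ with $f(\cdot,z)\le0$ on $K_\eta(z)$. For $y\in K_\eta(z)$ the segment $[z,y]$ lies in $K_\eta(z)$, so (1) gives $f(z,y)\ge0$.

*ii)* If $f(z,y)<0$ for some $y\in K$, then $f(z,(1-\eta)z+\eta y)<0$ by $P_3^*$, contrary to *i)*. □

## 4 Relations between Local and Global Properties

Throughout this section $K$ is nonempty, compact and convex. A *chart centered at* $a\in K$ is a set $U=K_\rho(a)$, with $\rho\in\,]0,1]$, such that

- $f$ is quasimonotone on $U$;
- $\{y\in U: f(x,y)\le0\}$ is closed and convex for every $x\in U$.

We assume in this section that every point of $K$ is the center of a chart, and our aim is to prove that $CFP_H(f,K)\neq\emptyset$.

We say that a set *surrounds* $z$ if it contains $K_\eta(z)$ for some $\eta\in\,]0,1]$. For $z\in K$ define

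$$B(z)=\{c\in K:\ \exists\,\eta\in\,]0,1]\ \text{ such that } f(w,c)\le0\ \ \forall w\in K_\eta(z)\}.$$

Thus $z\in CFP_H(f,K)$ if and only if $z\in B(z)$. The first lemma is the argument of Aussel and Hadjisavvas [2], also used in [1], carried out inside one chart.

**Lemma 4.1.** *Let $U$ be a chart that surrounds $z$. Then $B(z)\cap U$ is convex and contains every $c\in U$ with $f(c,z)>0$.*

Proof: Given $c,c'\in B(z)\cap U$, take $\eta>0$ so small that $K_\eta(z)\subseteq U$ and that both $f(\cdot,c)$ and $f(\cdot,c')$ are nonpositive on $K_\eta(z)$. For $w\in K_\eta(z)$, the convex set $\{y\in U:f(w,y)\le0\}$ contains $[c,c']$. So $[c,c']\subseteq B(z)\cap U$.

Now let $c\in U$ and $f(c,z)>0$. The set $\{w\in U:f(c,w)>0\}$ is open in $U$ and contains $z$. Since $K$ is bounded and $U$ surrounds $z$, this set contains $K_\eta(z)$ for some $\eta>0$. Quasimonotonicity on $U$ gives $f(w,c)\le0$ for all $w\in K_\eta(z)$. □

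Although finitely many charts need not cover $K$, they cover each polytope with a margin. Let $\Delta_n$ be the unit simplex of $\mathbb R^n$, with vertices $e_1,\dots,e_n$.

**Lemma 4.2.** *Let $v_1,\dots,v_n\in K$, and put $\pi(\alpha)=\sum_i\alpha_iv_i$ for $\alpha\in\Delta_n$. There exists $r\in\,]0,1/4]$ such that, for each $\alpha\in\Delta_n$, some chart $U_\alpha$ satisfies*

$$K_{2r}(\pi(\beta))\subseteq U_\alpha\quad\text{for all }\beta\in\Delta_n\text{ with }\|\beta-\alpha\|_\infty<r.$$

Proof: For $\mu\in\Delta_n$ choose a chart $K_{\rho_\mu}(\pi(\mu))$, and let

$$O_\mu=\{\beta\in\Delta_n:\ \beta_i>(1-\rho_\mu/2)\mu_i\ \text{ whenever }\mu_i>0\}.$$

This is a relatively open neighborhood of $\mu$, and $\pi(O_\mu)\subseteq K_{\rho_\mu/2}(\pi(\mu))$. Select finitely many of these sets that cover $\Delta_n$. Take $r>0$ such that $r\le\rho_\mu/4$ for the selected $\mu$, and such that every ball of radius $r$ in $\Delta_n$ lies in a selected set. The conclusion follows from (3). □

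The next lemma extracts, from a single chart, a property that holds on a whole relatively open subset of $K$.

**Lemma 4.3.** *Assume that $CFP_H(f,K)=\emptyset$, and let $U$ be a chart centered at $a$. There exist $v\in U$, $\delta\in\,]0,1[$ and a relatively open neighborhood $W$ of $a$ in $K$ with the following property: for every $y\in W$, the point $p=(1-\delta)v+\delta y$ is surrounded by $U$ and satisfies $v\in B(p)$.*

Proof: Write $U=K_{3\delta}(a)$ and put $C=K_\delta(a)$. For $q\in C$ let

$$g(q)=(1-\delta)q+\delta a,\qquad M(q)=\{w\in C: f(w,g(q))>0\}.$$

We have $g(q)\in K_{\delta-\delta^2}(a)$, so $K_{\delta^2}(g(q))\subseteq C$ by (3). Since $g(q)\notin CFP_H(f,K)$, the set $M(q)$ is nonempty. For each $w\in C$ the set $\{q\in C:w\in M(q)\}$ is open in $C$, because $g$ maps $C$ continuously into $U$.

By Lemma 2.1, there exist $v\in C$ and $w_1,\dots,w_k\in M(v)$ with $v\in co(\{w_1,\dots,w_k\})$. For every $y\in K$, the point $(1-\delta)v+\delta y$ lies in $K_{2\delta}(a)$, so it is surrounded by $U$. The set

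$$W=\{y\in K:\ f(w_j,(1-\delta)v+\delta y)>0\ \text{ for } j=1,\dots,k\}$$

is therefore open in $K$, and it contains $a$. For $y\in W$, Lemma 4.1 shows that all the $w_j$ belong to the convex set $B(p)\cap U$. Hence so does $v$. □

We now transport this information from $p$ to $y$. Passing from chart to chart along a segment is the usual way of globalizing a monotonicity property (compare [11, 12]). Here each step produces a point slightly off the segment. To absorb these errors, we thicken the segment with a strictly concave profile and apply Lemma 2.1 to its cross-sections.

**Lemma 4.4.** *Assume that $CFP_H(f,K)=\emptyset$. Let $v,y\in K$, $\delta\in\,]0,1[$ and $p=(1-\delta)v+\delta y$. Suppose that $v\in B(p)$ and that some chart $U$ contains $v$ and surrounds $p$. Then there are arbitrarily small $\lambda\in\,]0,1[$ such that*

$$\forall\,\varepsilon\in\,]0,1]\quad\exists\,w\in K_\varepsilon\big((1-\lambda)y+\lambda v\big):\quad f(w,y)>0.\tag{4}$$

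Proof: Take $\eta\in\,]0,1]$ such that $K_\eta(p)\subseteq U$ and $f(\cdot,v)\le0$ on $K_\eta(p)$. Let $r$ be given by Lemma 4.2 for the two points $v,y$. Let $m\ge3$ be any integer so large that $1/(m-1)\le\eta/2$ and $\lambda:=(1-\delta)/(m-1)<r$. Put

$$t_0=0,\qquad t_i=\delta+(i-1)\lambda\quad(1\le i\le m),\qquad z_i=(1-t_i)v+t_iy\quad(0\le i\le m).$$

Then $z_0=v$, $z_1=p$, $z_2\in K_{\eta/2}(p)$, $z_{m-1}=(1-\lambda)y+\lambda v$ and $z_m=y$. Fix $\varepsilon\in\,]0,1]$ and choose $\kappa>0$ with $2\kappa\le\min\{\varepsilon,\eta/2,r\}$.

For $t\in[0,1]$ and $0\le s\le\min\{t,1-t\}$, consider the nonempty compact convex set

$$Q(t,s)=(1-t-s)v+(t-s)y+2sK\subseteq K.$$

It consists of the convex combinations of $v$, $y$ and further points of $K$ in which $v$ has weight at least $1-t-s$ and $y$ has weight at least $t-s$. For admissible values of the parameters and $\theta,\sigma\in[0,1]$, this description gives:

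(a) $Q(t,s)$ increases with $s$;

(b) $\theta Q(t,s)+(1-\theta)Q(t',s')=Q\big(\theta t+(1-\theta)t',\ \theta s+(1-\theta)s'\big)$;

(c) $K_\sigma(q)\subseteq Q(t,s+\sigma)$ for all $q\in Q(t,s)$;

(d) $Q(t,s)\subseteq K_\sigma((1-t)v+ty)$ if $s\le\sigma\min\{t,1-t\}$.

Let $s_i=\kappa t_i(1-t_i)$. For $1\le i\le m-1$, define $\theta_i\in\,]0,1[$ by $t_i=\theta_it_{i-1}+(1-\theta_i)t_{i+1}$. Strict concavity gives $\theta_is_{i-1}+(1-\theta_i)s_{i+1}<s_i$. Hence there is $\gamma\in\,]1,2]$ such that

$$\theta_i\gamma s_{i-1}+(1-\theta_i)s_{i+1}\le s_i\qquad(1\le i\le m-1).$$

Put $Q_i=Q(t_i,s_i)$ and $Q_i^+=Q(t_i,\gamma s_i)$. Then $Q_0^+=\{v\}$ and $Q_m=\{y\}$, and (a) and (d) give $Q_i\subseteq Q_i^+\subseteq K_{2\kappa}(z_i)$. For $1\le i\le m-1$ we have the following three facts:

$$\theta_iQ_{i-1}^++(1-\theta_i)Q_{i+1}\subseteq Q_i;\tag{5}$$

$$Q_i^+\text{ surrounds every point of }Q_i;\tag{6}$$

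$$Q_{i-1}^+\cup Q_i^+\cup Q_{i+1}^+\text{ is contained in a chart }U_i.\tag{7}$$

Indeed, (5) follows from (a) and (b), and (6) follows from (c) with $\sigma=(\gamma-1)s_i>0$. For $i\ge2$, (7) follows from Lemma 4.2, since $|t_{i\pm1}-t_i|=\lambda<r$. For $i=1$ we take $U_1=U$, since $v\in U$ and $Q_1^+\cup Q_2^+\subseteq K_\eta(p)$ by (3).

We prove by induction on $i=1,\dots,m-1$ that

$$\forall\,c\in Q_{i+1}\quad\exists\,w\in Q_i^+:\quad f(w,c)>0.\tag{$A_i$}$$

Let $i$ be the first index for which $(A_i)$ fails. There is then $c\in Q_{i+1}$ with $f(\cdot,c)\le0$ on $Q_i^+$. By (6) and (7), every $q\in Q_i$ is surrounded by $U_i$ and satisfies $c\in B(q)\cap U_i$.

Suppose that $i=1$. By (5), the point $q=\theta_1v+(1-\theta_1)c$ lies in $Q_1$. Since $f(\cdot,v)\le0$ on $Q_1^+\subseteq K_\eta(p)$, we also have $v\in B(q)\cap U_1$. Lemma 4.1 gives $q\in B(q)$, which is excluded.

Suppose that $i\ge2$. For $q\in Q_i$ define

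$$M(q)=\{\theta_iw+(1-\theta_i)c:\ w\in Q_{i-1}^+,\ f(w,q)>0\}.$$

This set is nonempty by $(A_{i-1})$ and is contained in $Q_i$ by (5). For $w\in Q_{i-1}^+$, the set $\{q\in Q_i:f(w,q)>0\}$ is open in $Q_i$ by (7). So Lemma 2.1 gives $q\in co(M(q))$ for some $q\in Q_i$. This $q$ is a convex combination of $c$ and of points $w\in U_i$ with $f(w,q)>0$. Lemma 4.1 again gives $q\in B(q)$, which is excluded.

Thus $(A_{m-1})$ holds. Since $Q_m=\{y\}$ and $Q_{m-1}^+\subseteq K_\varepsilon(z_{m-1})$, we obtain the point $w$ required in (4). Finally, $\lambda$ was chosen before $\varepsilon$, and it tends to zero as $m\to\infty$. □

**Proposition 4.1.** *Let $K$ be a nonempty compact convex subset of $X$. If every point of $K$ is the center of a chart, then $CFP_H(f,K)\ne\emptyset$.*

Proof: Suppose that $CFP_H(f,K)=\emptyset$. Apply Lemma 4.3 at each point of $K$, and select finitely many of the resulting open sets that cover $K$. Let $v_1,\dots,v_n$ be the corresponding points $v$. By Lemma 4.4, for each $y\in K$ there is an index $i$ such that (4) holds with $v=v_i$ for arbitrarily small $\lambda$.

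Let $\pi$, $r$ and $U_\alpha$ be given by Lemma 4.2 for $v_1,\dots,v_n$. On the compact convex set $C=\Delta_n\times K$, consider the continuous affine map

$$j(\alpha,k)=(1-r)\pi(\alpha)+rk,$$

and define

$$M(\alpha,k)=\big\{(\beta,l)\in C:\ \|\beta-\alpha\|_\infty<r,\ \ f\big(j(\beta,l),j(\alpha,k)\big)>0\big\}.$$

Fix $(\beta,l)\in C$. The map $j$ sends the open set $\{(\alpha,k)\in C:\|\alpha-\beta\|_\infty<r\}$ into the chart $U_\beta$, which also contains $j(\beta,l)$. Hence $\{(\alpha,k)\in C:(\beta,l)\in M(\alpha,k)\}$ is open in $C$.

We check that $M(\alpha,k)$ is nonempty. Put $y=j(\alpha,k)$, and choose $i$ and $\lambda\in\,]0,r/2[$ such that (4) holds with $v=v_i$. Let

$$r'=(1-\lambda)r,\qquad\beta=\alpha+\frac{\lambda}{1-r'}\,(e_i-\alpha).$$

Since $\lambda/(1-r')\le2\lambda<r$, we have $\beta\in\Delta_n$ and $\|\beta-\alpha\|_\infty<r$. Moreover,

$$(1-\lambda)y+\lambda v_i=(1-r')\pi(\beta)+r'k\in K_{r'}(\pi(\beta)).$$

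Use (4) with $\varepsilon=\lambda r=r-r'$. By (3), we obtain $w\in K_r(\pi(\beta))$ with $f(w,y)>0$. Thus $w=j(\beta,l)$ for some $l\in K$, and $(\beta,l)\in M(\alpha,k)$.

By Lemma 2.1, some $(\alpha,k)$ belongs to $co(M(\alpha,k))$. Put $z=j(\alpha,k)$. Since $j$ is affine, $z$ is a convex combination of points $c\in U_\alpha$ with $f(c,z)>0$. Also $K_r(z)\subseteq K_{2r}(\pi(\alpha))\subseteq U_\alpha$, so $U_\alpha$ surrounds $z$. Lemma 4.1 yields $z\in B(z)$, a contradiction. □

## 5 Existence result

We begin with a problem that is out of reach of [1, Proposition 5.1], of Ky Fan's theorem, and of any result that produces a global or local solution of CFP in the usual sense.

**Example 5.1.** Let $K=\{x\in\ell^2:|x_k|\le1/k\ \ \forall k\}$, which is norm compact. Put $N(x)=\sup_kk|x_k|$, a lower semicontinuous norm on the linear span of $K$. Define

$$\chi(x)=\begin{cases}1&\text{if }N(x)<1/3,\\0&\text{if }1/3\le N(x)\le2/3,\\-1&\text{if }N(x)>2/3,\end{cases}$$

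$$f(x,y)=\chi(x)(y_1-x_1)+12\max\{N(y-x)-1/3,\ 0\}.$$

The function $f(x,\cdot)$ is convex and lower semicontinuous and vanishes at $x$, so $P_1^*$ and $P_2^*$ hold. If $f(x,y)<0$, then $\chi(x)(y_1-x_1)<0$. For small $t>0$ we then have $\chi(x_t)=\chi(x)$ and $f(x_t,x)=-t\chi(x)(y_1-x_1)>0$. So $f$ is E-upper sign-continuous.

For $x,y\in K_{1/6}(a)$ we have $N(y-x)\le1/3$. The second term of $f$ then vanishes and $\chi(x)\chi(y)\ge0$. Hence $f$ is H-quasimonotone. On the other hand:

- Both $f(x,y)$ and $f(y,x)$ are positive on $\{(x,y):N(y-x)>1/2\}$. This set is open in $K\times K$. It is also dense, as one sees by changing a single distant coordinate. So $f$ is not quasimonotone on any nonempty relatively open subset of $K$.

- Given $x\in K$ and $n\ge2$, obtain $y^n$ from $x$ by replacing $x_n$ with an endpoint of $[-1/n,1/n]$ farthest from it. Then $y^n\to x$, while $f(x,y^n)\ge8$ and $f(y^n,x)\ge8$. Thus CFP has no local solution in the usual sense. By compactness, the finite intersection property of [8] fails. The relaxed condition $f(x,y)>0\Rightarrow f(y,x)\le\mu\|y-x\|^2$ (see [6]) also fails for every $\mu$.

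- For $y=-e_1/3$, the set $\{x\in K:f(x,y)\ge0\}$ is dense in $K$ and does not contain $0$. So $f(\cdot,y)$ is not upper semicontinuous.

- No quasimonotone bifunction $g\le f$ satisfies $P_1^*$ and $P_2^*$. Indeed, with $u=3e_1/4$ we would have $g(0,-e_1/3)<0$ and $g(u,e_1)<0$. Then (2) and $P_1^*$ would force $g(0,u)>0$ and $g(u,0)>0$.

Our main result covers this example.

**Theorem 5.1.** *Let $K$ be a nonempty compact convex subset of a real Hausdorff topological vector space, and let $f:K\times K\to\mathbb R$. Suppose that for each $a\in K$ there exists $\rho\in\,]0,1]$ such that, with $U=a+\rho(K-a)$,*

*i) $f$ is quasimonotone on $U$;*

*ii) $\{y\in U:f(x,y)\le0\}$ is closed and convex for all $x\in U$;*

*iii) implication (1) holds for $x=a$ and all $y\in U$.*

*Then there exist $z\in K$ and $\eta\in\,]0,1[$ such that*

$$f(y,z)\le0\le f(z,y)\qquad\forall y\in z+\eta(K-z).$$

*If $f$ also satisfies $P_3^*$, then $z\in EP(f,K)$.*

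Proof: By *i)* and *ii)*, every point of $K$ is the center of a chart. Proposition 4.1 gives $z\in CFP_H(f,K)$. By *iii)* with $a=z$, Lemma 3.1 applies and yields both conclusions. □

**Corollary 5.1.1.** *Let $K$ be nonempty and convex, and let $f$ be E-upper sign-continuous on $K$ and satisfy $P_1^*$ and $P_2^*$. Then $EP(f,K)\neq\emptyset$ in each of the following cases:*

*i) $K$ is compact and $f$ is H-quasimonotone on $K$;*

*ii) $X$ is a Banach space, $K$ is weakly compact, and $f$ is H-quasimonotone on $K$. The last condition holds if $f$ is locally quasimonotone for the norm topology.*

Proof: In case *i)*, the sublevel sets of $f(x,\cdot)$ are closed and convex and $P_3^*$ holds, so Theorem 5.1 applies. In case *ii)*, these sets are convex and norm closed, hence weakly closed, and we apply Theorem 5.1 in the weak topology. The last assertion follows from Proposition 3.1, since $K$ is norm bounded. □

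The standard truncation argument (see, e.g., [4, 7]) extends the result to unbounded sets.

**Corollary 5.1.2.** *Let $K$ be a closed convex subset of a reflexive Banach space. Let $f$ be locally quasimonotone for the norm topology and E-upper sign-continuous on $K$, and let it satisfy $P_1^*$ and $P_2^*$. Suppose that, for some $R>0$, the set $C=\{x\in K:\|x\|\le R\}$ is nonempty and every $x\in K$ with $\|x\|=R$ admits $u\in K$ with $\|u\|<R$ and $f(x,u)\le0$. Then $EP(f,K)\ne\emptyset$.*

Proof: Corollary 5.1.1 gives $z\in EP(f,C)$. There is $u\in K$ with $\|u\|<R$ and $f(z,u)\le0$, where we take $u=z$ if $\|z\|<R$. If $f(z,y)<0$ for some $y\in K\setminus C$, then (2) gives $f(z,\cdot)<0$ on $]u,y[$. This segment meets $C$, a contradiction. □

We end with variational inequalities in a Banach space $X$. A map $T:K\to2^{X^*}$ is quasimonotone on $U$ if, for all $x,y\in U$, $x^*\in T(x)$ and $y^*\in T(y)$,

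$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle\ge0.$$

It is upper sign-continuous on $K$ if, for all $x,y\in K$,

$$\Big(\inf_{w^*\in T(x_t)}\langle w^*,y-x\rangle\ge0\ \ \forall t\in\,]0,1[\Big)\ \Rightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$

**Corollary 5.1.3.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. Let $T:K\to2^{X^*}$ be upper sign-continuous, with nonempty convex weak$^*$ compact values. Suppose that for each $a\in K$ there is $\rho\in\,]0,1]$ such that $T$ is quasimonotone on $K_\rho(a)$. Then there exist $z\in K$ and $z^*\in T(z)$ with $\langle z^*,y-z\rangle\ge0$ for all $y\in K$.*

Proof: The bifunction $f_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$ satisfies $P_1^*$ and $P_2^*$ and is H-quasimonotone. It is E-upper sign-continuous because $x-x_t=-t(y-x)$, as observed in [1, Proposition 4.1]. Corollary 5.1.1 gives $z\in K$ with

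$$\inf_{y\in K}\ \max_{z^*\in T(z)}\langle z^*,y-z\rangle\ge0.$$

The function $(z^*,y)\mapsto\langle z^*,y-z\rangle$ is affine and continuous in each variable, for the weak$^*$ and weak topologies, and both sets are compact and convex. Sion's minimax theorem [14] therefore allows us to exchange the infimum and the maximum. □

Taking $\rho=1$ at every point, Theorem 5.1 contains Proposition 5.1 of [1]. It also covers the local upper sign property of [6], which requires (1) only for $y$ in a neighborhood of $x$. Example 5.1 shows that the improvement is strict even for norm compact subsets of a Hilbert space.
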